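# Contravariance at Constant Accuracy: Performance on Hard Tasks Forces Alignment at Every Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that perform well on the same task tend to resemble one another, and the brain, both linearly and unit by unit. Existing explanations need outputs that agree exactly, or to a precision that depends on the size of the networks. Here, we prove that a fixed level of performance is enough, however wide the networks are. We give a deterministic condition under which a task is hard, and show that tasks generated by wide random networks satisfy it. For a hard task and *every* network of bounded depth, bounded spectral norms and comparable size: (i) linear prediction of the task's hidden layers has error at most a constant times the task error, with an explicit constant for preactivations; and (ii) the fraction of hidden units without a one-to-one match is at most a constant times the task error plus the fraction of surplus units. Both bounds hold up to a term that vanishes with width, and neither constant depends on width. The network may have any wiring and any Lipschitz activations, including ReLU, and no genericity or regularity is asked of it. Threefold widening can destroy (ii) while (i) survives.

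## 1 Introduction

Three observations recur in NeuroAI. Better task performance comes with better linear prediction of neural responses. Model layers correspond, in order, to brain areas (Yamins et al., 2014). And the correspondence often extends to individual units, or *privileged axes* (Khosla et al., 2024). The contravariance principle of Cao and Yamins (2024) offers a common cause: hard tasks have few solutions.

Yamins and Nayebi (2026) gave this principle a mathematical form. They distinguish *weak* alignment, up to an affine map, from *strong* alignment of single units. They show that agreement at the last layer "zippers" upstream, provided both networks are minimal and satisfy regularity conditions. Their soft version tolerates a small error in the outputs.

Two questions separate that theory from the observations. First, how small must the error be? The tolerances and constants come from compactness and from the conditioning of a Jacobian, and nothing controls them as the networks grow. Real systems have very many units and disagree on a fixed percentage of their output variance. Second, why should the assumptions hold for the solutions that training or evolution actually finds? Yamins and Nayebi leave open both the calculation of the constants and the possibility that learning concentrates on the exceptional parameters.

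We answer both questions for high-dimensional tasks.

1. **The Weak Zippering Theorem.** On a hard task, performance alone forces weak alignment at every layer. No minimality is needed, and the error grows by an explicit factor per layer.
2. **The Strong Alignment Theorem.** If the solution also has few surplus units, performance forces a one-to-one match of units. The misalignment is linear in the error and in the surplus, and both dependences are optimal.

For example, let the task be generated by a wide random ReLU network with $L$ hidden layers. Suppose another bounded network leaves a fraction $\varepsilon$ of the output variance unexplained. Then it linearly predicts the preactivations of layer $\ell$ with

$$1-R_\ell^2\le 3.76^{\,L+1-\ell}\,\varepsilon+o(1).$$

If it has at most $1+s$ times as many units, the units can be paired with mean squared correlation at least $1-C(\varepsilon+s)-o(1)$.

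The statements hold for all bounded networks simultaneously, so there is no exceptional set for a learning rule to find. To our knowledge, they are the first bounds that recover the hidden units of a deep network from a constant output error with width-independent constants. Section 5 compares them with earlier work. Complete proofs are in the Appendix.

## 2 Hard Tasks

> **Intuition.** A task is hard if it can be computed by many nonlinear units, each of which matters and no two of which do the same job. The condition concerns one network that computes the task. It does not constrain the other solutions.

The input is $x\sim N(0,I_d)$. A network with $L$ hidden layers computes $h_0=x$ and

$$z_\ell=b_\ell+\sum_{k<\ell}W_{\ell k}h_k\in\mathbb R^{d_\ell}\quad(1\le\ell\le L+1),\qquad h_{\ell,i}=\varphi_{\ell,i}(z_{\ell,i})\quad(1\le \ell\le L).$$

Its output is $z_{L+1}$, and it has $N=d_1+\dots+d_L$ hidden units. Each activation is an arbitrary $1$-Lipschitz function, and different units may have different activations. After rescaling, this covers ReLU, softplus, tanh, GELU and SiLU. We write $z,h\in\mathbb R^N$ for the stacked hidden layers.

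**Definition 1 (Bounded network).** A network is *$(K,n)$-bounded* if $L\le K$, every $W_{\ell k}$ has operator norm at most $K$, and $d,N,d_{L+1}\le n$.

For networks $A,B$ with the same input and output dimensions, put

$$\mathcal L(A,B)=\mathbb E\big|z^A_{L_A+1}-z^B_{L_B+1}\big|^2,\qquad \Delta=L_B-L_A .$$

If $A$ defines the task, this is the loss of $B$. If both networks approximate some other target, $\sqrt{\mathcal L}$ is at most the sum of their root mean square errors. A bounded affine map between terminal layers can be absorbed into the readout of $B$.

**Definition 2 (Signatures and effective weights).** Regress each $h_i$ on $z_i$ and a constant. Call the slope $\lambda_i$ and the residual $\eta_i$, with $\lambda_i=0$ if $z_i$ is constant. The residual is the *signature* of the unit. Substituting repeatedly gives

$$z_\ell-\mathbb Ez_\ell=X_{\ell0}\,x+X_\ell\,\eta,\qquad X_\ell=(X_{\ell1},\dots,X_{\ell,\ell-1},0,\dots,0),\tag{1}$$

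where $X_{\ell k}=W_{\ell k}+\sum_{k<p<\ell}W_{\ell p}\Lambda_pX_{pk}$ and $\Lambda_p$ is the diagonal matrix of slopes in layer $p$.

Note that $|\lambda_i|\le1$. Write $\|M\|_4^4=\sum_{ij}M_{ij}^4$, and let $\operatorname{off}M$ be $M$ with its diagonal removed.

**Definition 3 (Hardness).** A $(K,n)$-bounded network $A$, or the task it computes, is *$(K,n,\mu)$-hard* with constants $\kappa_1,\dots,\kappa_L\in[1/K,K]$ if the following hold.

*Incoherence:*

$$\sum_{\ell\le L}\|X_\ell\|_4^4+\sum_{\ell\le L+1}\|\operatorname{off}X_\ell^\top X_\ell\|_4^4+\|\operatorname{off}\operatorname{Cov}(z)\|_4^4\le\mu n .$$

*Usedness:* all but $\mu n$ hidden units are used. Unit $i$ of layer $\ell$ is *used* if

$$|X_{\ell+1}e_i|^2\operatorname{Var}\eta_i\ge\kappa_\ell\operatorname{Var}z_i\qquad\text{and}\qquad|X_{L+1}e_i|^2\operatorname{Var}\eta_i\ge1/K .$$

Incoherence says that individual effective connections are weak, and that distinct units have nearly uncorrelated inputs and nearly orthogonal outputs. If all the entries involved are at most $t$ in absolute value, it holds with $\mu=O_K(t^2)$. Usedness says that a unit's nonlinearity reaches the next layer and the output. Both conditions can be checked from the weights and the second moments of the activations.

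**Theorem 1 (Random tasks are hard).** *Let $\varphi$ be $1$-Lipschitz and not affine. For $\gamma\sim N(0,1)$ put*

$$\lambda=\mathbb E\gamma\varphi(\gamma),\qquad v=\operatorname{Var}\varphi(\gamma),\qquad\kappa_\varphi=1-\lambda^2/v,$$

*and assume $\lambda\neq0$. Fix $L$ and $R$. For each integer $w$, let $A$ have activation $\varphi$, no skip connections, and dimensions $d_0=d,d_1,\dots,d_{L+1}\in[w/R,Rw]$. Take independent centered Gaussian weights, of variance $1/d_0$ in layer $1$ and $1/(vd_{\ell-1})$ in layer $\ell\ge2$. Choose the biases so that $\mathbb Ez_\ell=0$.*

*For every $\kappa\in(0,\kappa_\varphi)$ there is $K$ such that, almost surely, $A$ is $(K,n,o(1))$-hard as $w\to\infty$, for all $n\ge LRw$, with $\kappa_\ell=\kappa\,d_{\ell+1}/d_\ell$. All preactivations have variance $1+o(1)$.*

**Key implication for NeuroAI:** ***hardness can be measured on a single solution, and it is typical of high-dimensional tasks generated by wide networks.***

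## 3 Zippering without Minimality

> **Intuition.** To predict one layer of the task, a network needs the signatures of the layer below. To form those signatures, it must have had linear access to their arguments one layer earlier. Repeating this step carries weak alignment upstream in both networks.

**Definition 4 (Weak alignment error).** Let $\operatorname{Err}_m(u\mid B)$ be the least expected squared error in predicting $u$ by an affine function of $x,h^B_1,\dots,h^B_m$. For $m<0$, only constant predictors are allowed.

**Theorem 2 (Weak zippering).** *For every $K$ there is $C$ with the following property. For every $\delta>0$ there is $\mu>0$ such that, for all $n$, every $(K,n,\mu)$-hard $A$, every $(K,n)$-bounded $B$ and every $1\le\ell\le L_A$,*

$$\operatorname{Err}_{\ell+\Delta-1}(z^A_\ell\mid B)\le\frac{\mathcal L(A,B)}{\kappa_\ell\kappa_{\ell+1}\cdots\kappa_{L_A}}+\delta n,\tag{2}$$

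$$\operatorname{Err}_{\ell+\Delta}(h^A_\ell\mid B)\le C\,\mathcal L(A,B)+\delta n,\tag{3}$$

$$N_B\ge N_A-K\,\mathcal L(A,B)-\delta n.\tag{4}$$

Since $n$ is only an upper bound on size, $B$ may be wider than $A$ by any fixed factor. The coefficient in (2) does not depend on $B$ at all.

For the tasks of Theorem 1, put $\varepsilon=\mathcal L(A,B)/d_{L+1}$. Then (2) becomes

$$1-R^2_\ell\le\kappa_\varphi^{-(L+1-\ell)}\,\varepsilon+o(1),$$

uniformly over networks $B$ of bounded depth, bounded norms and size $O(w)$. For ReLU, $1/\kappa_\varphi=(2\pi-2)/(\pi-2)<3.76$.

The theorem also justifies the word "hard". By (4), a good solution needs nearly as many units as $A$. By (2) with $\ell=-\Delta$, a shallower network has error $\varepsilon\ge\kappa_\varphi^{L_B+1}-o(1)$ on these tasks.

**Key implication for NeuroAI:** ***on a hard task, performance guarantees linear predictivity of the hidden layers, even for overparameterized models with the wrong nonlinearity.***

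## 4 Strong Alignment and Convergent Evolution

> **Intuition.** Each signature of the task must be a sparse combination of nonlinear components of the solution's units. With few units to spare, this relation can be inverted, so each unit of the solution is a sum of functions of separate task variables. A nonlinear function of a sum can be additive only if the sum has a single term.

**Definition 5 (Strong alignment error).** A *matching* is an injective map $\pi$ from some of the hidden units of $A$ to hidden units of $B$. Its misalignment is

$$\operatorname{Mis}(\pi)=\sum_{i=1}^{N_A}\Big(1-\operatorname{corr}\big(z^A_i,z^B_{\pi(i)}\big)^2\Big),$$

where an unmatched unit contributes $1$.

**Theorem 3 (Strong alignment).** *For every $K$ there is $C$ with the following property. For every $\delta>0$ there is $\mu>0$ such that, for all $n$, every $(K,n,\mu)$-hard $A$ and every $(K,n)$-bounded $B$, some matching satisfies*

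$$\operatorname{Mis}(\pi)\le C\big(\mathcal L(A,B)+(N_B-N_A)_+\big)+\delta n\tag{5}$$

*and sends layer $\ell$ of $A$ into layers at most $\ell+\Delta$ of $B$.*

*If the depths are equal, the matching can be taken to preserve layers, with $(N_B-N_A)_+$ replaced by $\sum_\ell(d^B_\ell-d^A_\ell)_+$.*

In view of (4), a small surplus $N_B-N_A$ means that $B$ is nearly as small as a good solution can be. This is the only kind of minimality we need.

**Corollary 1 (Convergent evolution).** *In Theorem 3, let $B$ and $B'$ each have loss at most $\varepsilon N_A$ and at most $(1+s)N_A$ hidden units. After adjusting $C$ and $\mu$, some matching from $B$ to $B'$ has misalignment at most $C(\varepsilon+s)N_A+\delta n$.*

The two networks may differ in depth, wiring, activation and training history. Neither is assumed to be incoherent.

**Proposition 1 (Both terms are necessary).** *Let $A$ be the ReLU network of Theorem 1, with $L\ge2$ and all dimensions equal to $w$. Fix $t>0$. There is $K$ such that, almost surely for large $w$, there are $(K,3Lw)$-bounded ReLU networks of depth $L$ as follows.*

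1. *For each $k\le w$, a network with no surplus and loss $O(k)$, for which every matching has misalignment at least $k$.*
2. *For each $k\le(L-1)w$, a network with zero loss, at most $4k$ surplus units and widths at most $3w$, such that $k$ units of $A$ have absolute correlation at most $t$ with every one of its preactivations.*

The second construction uses skip connections. It is an explicit instance of the split-facet obstruction described by Yamins and Nayebi.

**Key implication for NeuroAI:** ***near-minimal solutions of a hard task share their privileged axes. For wider solutions the choice of metric matters, because weak alignment remains guaranteed and strong alignment does not.***

## 5 Related Results from the ML Literature

**Exact identifiability.** Fefferman (1994) showed that a generic deep tanh network is determined by its function, and Vlačić and Bölcskei (2021) treated such questions through the symmetries of the activation. For ReLU, Phuong and Lampert (2020) and Grillo and Montúfar (2026) construct identifiable parameters, the latter for all architectures with input and hidden widths at least two. These results assume equal functions and a common activation. Theorem 3 assumes neither. In exchange, it needs incoherence and identifies most units rather than all.

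**Approximate identifiability.** Tian (2020) proves specialization of student units in the lowest ReLU layer, with tolerances that depend on network size. Fiedler et al. (2023) stably recover "entangled weights" of smooth networks from Hessians. Nielsen et al. (2026) bound the linear dissimilarity of final representations by a distance between logits. Nelson et al. (2026) treat internal layers, with an error governed by the bi-Lipschitz distortion of the downstream map. Our bounds cover every layer, and their leading terms vanish with the loss and the surplus.

**Depth separation.** The depth lower bound in Section 3 is a by-product. Safran (2026) proves exponential width lower bounds between adjacent depths for specially constructed functions and distributions.

**Sources of the methods.** Splitting an activation into a linear part and a residual is the basic device of Gaussian equivalence (Pennington and Worah, 2017; Schröder et al., 2023). Deterministic delocalization conditions appear in message passing (Dudeja et al., 2023). Lemma 2 is modeled on freeness over the diagonal (Au et al., 2021) and on the freeness of random weights from activations (Yang, 2020). Lemma 1 is an elementary form of the conditional expectation of operator algebra theory. Lemma 11 is related to the projection inequalities of Johnson and Barron (2004). The new ingredient is a description of *arbitrary* bounded networks (§A.3), whose weights may depend in any way on the task.

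## 6 Discussion

**Scope.** Usedness forces the input and output dimensions to be at least proportional to the number of used units. Tasks with a single output are therefore not covered. Neither is softmax attention. Loss means population loss, and we do not claim that any particular algorithm achieves a small one.

**Structured stimuli.** The Gaussian vector $x$ may be a latent variable. If the first layers of $A$ generate the stimuli, prefix those layers to $B$ and apply Theorem 3. By incoherence, the later units of $A$ are nearly uncorrelated with the generator's units, so their good matches lie in $B$ itself.

**Future work.**

1. *Finite-width rates.* The coefficients in (2) and (4) are explicit. The constant in (5) can be traced through the proof but is large. The dependence of $\mu$ on $\delta$ comes from a limiting argument and is not explicit.
2. *Measuring hardness.* Whether networks trained on natural data are incoherent is an empirical question. One such network would constrain all other good bounded solutions of its task.

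> **Overall Implications for NeuroAI Research.** For hard tasks, convergent evolution holds at a fixed level of performance and for every learning rule that keeps the weights bounded. Linear predictivity follows from performance alone. Unit-level alignment follows from performance together with economy of units, so the two measurements test different things.

## A Appendix

Sections A.1–A.3 split the activity of any bounded network into a Gaussian part and a local nonlinear part. Section A.4 specializes this to hard networks. Theorem 2 is proved in §A.5, Theorem 3 and Corollary 1 in §A.6, and Theorem 1 and Proposition 1 in §A.7.

### A.1 Common setup

We use four standard facts. Here $x,x'$ are independent standard Gaussian vectors.

- **(G1)** *Poincaré inequalities.* $\operatorname{Var}f(x)\le\mathbb E|\nabla f|^2$ and $\mathbb E|f-\mathbb Ef|^4\le C_0\,\mathbb E|\nabla f|^4$, with $C_0$ absolute.
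- **(G2)** *Covariance identity.* $\operatorname{Cov}(f,f')=\mathbb E[v_f\cdot\nabla f']$, where $v_f(x)=\int_0^1\mathbb E_{x'}\nabla f(tx+\sqrt{1-t^2}\,x')\,dt$.
- **(G3)** *Gebelein (1941).* If a scalar $Z$ and a vector $G$ are jointly Gaussian, then $\operatorname{Var}\mathbb E[q(Z)\mid G]\le\varrho^2\operatorname{Var}q(Z)$, where $\varrho^2=\operatorname{Var}\mathbb E[Z\mid G]/\operatorname{Var}Z$.
- **(G4)** *Chatterjee (2009, Theorem 2.2).* Let $f$ be $C^2$, and let $f(x)$ have finite fourth moment and variance $\sigma^2>0$. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,\sigma^{-2}\big(\mathbb E\|\nabla^2f\|_{\rm op}^4\,\mathbb E|\nabla f|^4\big)^{1/4}$.

**Sequences.** If Theorem 2 or 3 failed for some $\delta$, there would be a sequence of counterexamples $(n,A,B)$ with $K$ fixed and $\mu\to0$. It therefore suffices to prove the inequalities along any such sequence with $o(n)$ in place of $\delta n$. Passing to a subsequence, the depths are constant and each $\kappa_\ell$ converges.

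All objects below are sequences, with the index suppressed. Limits and $o(\cdot)$ are taken along a fixed free ultrafilter. The positive constants $C,c$ depend only on $K$. The word *bounded* and the symbol $O(\cdot)$ mean bounded along the sequence, by a number that may depend on the object.

Center all activations and preactivations, absorbing the shifts into the activation functions. Pad all vectors with zeros to lie in $\mathbb R^n$, placing the hidden layers of each network in disjoint blocks. For a set $J$ of coordinates, $1_J$ is the coordinate projection.

**Matrices.** Let $\mathcal M$ be the algebra of deterministic $n\times n$ matrices of bounded operator norm. Put $\langle M,M'\rangle=\lim n^{-1}\operatorname{tr}M^\top M'$, with seminorm $|M|_2$. We will often use

$$\|M\|_4^4\le\|M\|^2\|M\|_F^2\le n\|M\|^4.$$

A matrix in $\mathcal M$ is *sparse* if its rows and columns have a bounded number of nonzero entries. Sparse matrices form an algebra $\mathcal S$, closed under transposition. By König's edge-coloring theorem, each is a finite sum of products of a diagonal matrix and a permutation matrix.

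A matrix $Y\in\mathcal M$ is *diffuse* if $\|Y\|_4^4=o(n)$. A sparse matrix times a diffuse matrix is diffuse. By Hölder's inequality, diffuse matrices are orthogonal to $\mathcal S$.

**Lemma 1 (Sparse–diffuse splitting).** *Every $M\in\mathcal M$ with $\|M\|\le R$ can be written $M=M^{\rm s}+Y$, where $Y$ is diffuse, $\|M^{\rm s}\|\le R$, and $M^{\rm s}$ is an $|\cdot|_2$-limit of sparse matrices of norm at most $R$.*

*Proof.* Sequences of matrices with $\|\cdot\|_F^2=O(n)$, modulo null sequences, form a Hilbert space (an ultraproduct). Let $M^{\rm s}$ be the projection of $M$ on the closure of $\mathcal S$, and let sparse $S_t$ converge to it.

Let $\operatorname{clip}$ truncate singular values at $R$. This is the Frobenius nearest-point map onto the operator-norm ball, so it is $1$-Lipschitz and fixes $M$. We have $\operatorname{clip}S=S\psi(S^\top S)$ with $\psi$ continuous. Approximating $\psi$ by polynomials and rescaling slightly shows that $\operatorname{clip}S_t$ is a limit of sparse matrices of norm at most $R$.

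Since $|M-\operatorname{clip}S_t|_2\le|M-S_t|_2$, the matrices $\operatorname{clip}S_t$ also converge to the projection $M^{\rm s}$. Hence $M^{\rm s}=\operatorname{clip}M^{\rm s}$ has a representative of norm at most $R$.

The matrix $Y=M-M^{\rm s}$ is bounded and orthogonal to $\mathcal S$. Its entries of absolute value above $t$ form a sparse matrix $Y^t$, so $|Y^t|_2^2=\langle Y,Y^t\rangle=0$. Thus $\lim\|Y\|_4^4/n\le t^2|Y|_2^2$ for every $t>0$. ∎

**Random vectors.** Consider centered functions $u(x)\in\mathbb R^n$ with $\mathbb E|u|^2=O(n)$, and put $\langle u,u'\rangle=\lim n^{-1}\mathbb E\,u\cdot u'$. Modulo null vectors, they form a Hilbert space. Let $\mathcal H$ be the closure of the vectors with bounded Lipschitz constant.

The vectors $x,z,h,\eta$ of a bounded network are $C$-Lipschitz. By (G1), $\|\operatorname{Cov}u\|\le\operatorname{Lip}(u)^2$, and so

$$\|Mu\|\le\operatorname{Lip}(u)\,|M|_2.\tag{6}$$

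Consequently, if $M_t\to M$ in $|\cdot|_2$ with uniformly bounded norms, then $M_tu\to Mu$ for every $u\in\mathcal H$.

We write $\Pi_{\mathcal E}$ for the orthogonal projection on a closed subspace $\mathcal E$. If $\mathcal E$ is invariant under $\mathcal S$, or under $\mathcal M$, then $\Pi_{\mathcal E}$ commutes with that algebra.

**Sparse maps.** A *sparse map* $\Psi:(\mathbb R^n)^r\to\mathbb R^n$, with $r$ fixed, has bounded Lipschitz constant and a dependency graph of bounded degree on both sides. We always subtract the mean from $\Psi(u^1,\dots,u^r)$. This defines a Lipschitz map $\mathcal H^r\to\mathcal H$. By König's theorem it has a *coordinatewise form*

$$\Psi(u^1,\dots,u^r)_i=f_i(\tilde u^1_i,\dots,\tilde u^{r'}_i),$$

where $r'$ is fixed and each $\tilde u^b$ is a permuted copy of some $u^a$.

### A.2 Fields and pure vectors

A *word* is a random matrix $Y=Y_1D_1Y_2\cdots D_{r-1}Y_r$ with $r\ge1$ fixed. Each $Y_a$ is diffuse, and $D_a=\operatorname{diag}u^a(x)$, where $u^a$ is centered and $C^1$, with bounded entries and bounded Lipschitz constant.

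**Lemma 2 (Words are diffuse).** *Every word satisfies $\mathbb E\|Y\|_4^4=o(n)$.*

*Proof.* We use induction on $r$. The case $r=1$ is the definition. For each $a$, write $Y=P_aD_aQ_a$ with shorter words $P_a,Q_a$. Let $\circ$ denote the entrywise product.

*Fluctuations.* We have $\nabla Y_{il}=\sum_a\sum_k(P_a)_{ik}(Q_a)_{kl}\nabla u^a_k$. The Jacobians $\nabla u^a$ are bounded, so

$$|\nabla Y_{il}|^2=O\Big(\sum_a\big[(P_a\circ P_a)(Q_a\circ Q_a)\big]_{il}\Big).$$

The matrix $Q_a\circ Q_a$ has bounded row and column sums, hence bounded operator norm. By (G1) and induction,

$$\mathbb E\|Y-\mathbb EY\|_4^4=O\Big(\sum_a\mathbb E\|P_a\|_4^4\Big)=o(n).$$

*Mean.* We have $\mathbb EY=Y_1\mathbb E[D_1Q_1]$. Since $u^1$ is centered, the entries of the last expectation are $\operatorname{Cov}(u^1_k,(Q_1)_{kl})$. Let $V$ be the matrix with rows $v_{u^1_k}$ from (G2). It is an average of Jacobians, so it is bounded, and so is $\Gamma_a=V(\nabla u^a)^\top$. Writing $Q_1=P'_aD_aQ_a$ for $a\ge2$, (G2) gives

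$$\mathbb E[D_1Q_1]=\sum_{a\ge2}\mathbb E\big[(P'_a\circ\Gamma_a)Q_a\big].$$

Now $\|P'_a\circ\Gamma_a\|_F^2\le\|P'_a\|_4^2\|\Gamma_a\|_4^2=O(\sqrt n\,\|P'_a\|_4^2)$, which has expectation $o(n)$ by induction. Thus $\|\mathbb EY\|_F^2=o(n)$, and therefore $\|\mathbb EY\|_4^4=o(n)$. ∎

A *field* is a centered $C^2$ vector $g$ with bounded Lipschitz constant whose second derivative is a finite sum

$$\nabla^2g[y,y']=\sum_aY_a\big((J_ay)\circ(J'_ay')\big).\tag{7}$$

Here the $Y_a$ are words, and the $J_a,J'_a$ are random matrices of bounded operator norm. Every $Mx$ with $M\in\mathcal M$ is a field.

A *pure vector* is a vector $\Psi(g^1,\dots,g^r)$, where the $g^a$ are fields, $\Psi$ is a $C^2$ sparse map with bounded second partial derivatives, and $\mathbb E\,\nabla\Psi(g^1,\dots,g^r)=0$.

Fields and pure vectors each form an $\mathcal S$-invariant vector space. Let $\mathcal G$ and $\mathcal P$ be their closures in $\mathcal H$.

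**Lemma 3 (Fields are coordinatewise Gaussian).** *Let $g^1,\dots,g^r\in\mathcal G$, and put $g_i=(g^1_i,\dots,g^r_i)$. Each $g_i$ can be coupled with a centered Gaussian vector $G_i$ of the same covariance so that $\sum_i\mathbb E|g_i-G_i|^2=o(n)$.*

*Proof.* First let the $g^a$ be fields. For a field $g$, (7) gives $\|\nabla^2g_i\|_{\rm op}=O(\sum_a\max_k|(Y_a)_{ik}|)$. By Lemma 2, the numbers $t_i=\sum_a\mathbb E\|\nabla^2g^a_i\|_{\rm op}^4$ have sum $o(n)$.

Consider any sequence of centered, uniformly Lipschitz, $\mathbb R^r$-valued functions for which this quantity tends to zero. Along a subsequence the covariances converge. Every linear combination then converges in law to a normal variable, by (G4), or trivially if its variance tends to zero. The Cramér–Wold theorem and bounded fourth moments give convergence in the Wasserstein distance $W_2$. Hence $W_2(g_i,G_i)$ is bounded, and is uniformly small when $t_i$ is small. This proves the claim for fields.

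In general, approximate each $g^a$ by a field $\tilde g^a$. A Gaussian vector with the joint covariance of $(g_i,\tilde g_i)$ couples $G_i$ and $\tilde G_i$ at cost $\mathbb E|g_i-\tilde g_i|^2$. The triangle inequality finishes the proof. ∎

**Lemma 4 (Three rules).**

1. *$\mathcal G\perp\mathcal P$.*
2. *If $Y$ is diffuse, then $Y\mathcal P\subset\mathcal G$.*
3. *Let $g^1,\dots,g^r\in\mathcal G$, and let $\Psi$ be sparse and $R$-Lipschitz. Then $\Psi(g^1,\dots,g^r)\in\mathcal G\oplus\mathcal P$. Its $\mathcal G$-component is a limit of vectors $\sum_aS_ag^a$, where $\|S_a\|\le R$ and $S_a$ is supported on the dependency graph of $\Psi$.*

*Proof.* Write a pure vector in coordinatewise form, $u_i=f_i(g_i)$. Then $\mathbb E\,\partial_af_i(g_i)=0$ for all $a,i$.

(1) Let $g^0$ be a field, and apply Lemma 3 to $g^0$ together with the arguments of $u$. Gaussian integration by parts gives

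$$\mathbb E\,G^0_if_i(G_i)=\sum_a\operatorname{Cov}(G^0_i,G^a_i)\,\mathbb E\,\partial_af_i(G_i).$$

The functions $f_i$ and $\partial_af_i$ are uniformly Lipschitz. Summing over $i$ and using the coupling gives $\mathbb E\,g^0\cdot u=o(n)$.

(2) By the chain rule,

$$\nabla^2(Yu)[y,y']=\sum_{a,b}Y\big((\operatorname{diag}(\partial_{ab}f)\nabla g^a\,y)\circ(\nabla g^b\,y')\big)+\sum_aY\operatorname{diag}(\partial_af)\,\nabla^2g^a[y,y'].$$

The vector $(\partial_af_i(g_i))_i$ is centered and Lipschitz, with bounded entries. So $Y\operatorname{diag}(\partial_af)$ times a word is a word, and $Yu$ is a field. Both (1) and (2) pass to closures.

(3) Replace each $g^a$ by a nearby field $\tilde g^a$. Replace $\Psi$ by its convolution $\tilde\Psi$ with a Gaussian of small variance $t^2$. This keeps the dependency graph and the Lipschitz bound, changes each coordinate by $O(t)$, and makes the second partial derivatives bounded. Put $S_a=\mathbb E\,\nabla_a\tilde\Psi(\tilde g)$. Then $\sum_aS_a\tilde g^a$ is a field, and $\tilde\Psi(\tilde g)-\sum_aS_a\tilde g^a$ is pure. Let the approximation errors tend to zero, using (1) and $\|S_a\|\le R$. ∎

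### A.3 The structure of an arbitrary bounded network

Let $\mathcal E\subset\mathcal G$ be a closed $\mathcal S$-invariant subspace. Define $\operatorname{Loc}(\mathcal E)$ as the closure of the vectors $\Psi(g^1,\dots,g^r)$ with $g^a\in\mathcal E$ and $\Psi$ sparse. It is a subspace containing $\mathcal E$, and it is closed under sparse maps. By Lemma 4(3),

$$\operatorname{Loc}(\mathcal E)\subset\mathcal E\oplus\mathcal P.\tag{8}$$

For the network $B$, put $\xi_m=\Pi_{\mathcal P}h^B_m$, $\xi_{\le m}=\xi_1+\dots+\xi_m$ and $\xi=\xi_{\le L_B}$. The vector $\xi_m$ is supported on the block of layer $m$. For $0\le m\le L_B$, define

$$\mathcal V_m=\overline{\textstyle\sum_{k=0}^m\mathcal Mh^B_k},\qquad\mathcal E_m=\mathcal V_m\cap\mathcal G,\qquad\mathcal K_m=\overline{\mathcal S\xi_{\le m}}.$$

For $m<0$, set all three spaces to $\{0\}$. Thus $\mathcal V_m$ consists of the linear readouts of the input and the first $m$ layers.

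**Lemma 5 (Structure).** *We have $\mathcal V_m=\mathcal E_m\oplus\mathcal K_m$ and $\mathcal K_m\subset\operatorname{Loc}(\mathcal E_{m-1})$.*

*Proof.* For $m\le0$ this is clear. For $m\ge0$ we prove it together with $\mathcal V_m=\overline{\mathcal Mx+\mathcal M\xi_{\le m}}$.

Assume these statements for $m$. Then $z^B_{m+1}\in\mathcal V_m\subset\operatorname{Loc}(\mathcal E_m)$, and so $h^B_{m+1}\in\operatorname{Loc}(\mathcal E_m)$. By (8), $h^B_{m+1}-\xi_{m+1}\in\mathcal E_m$. This gives $\mathcal K_{m+1}\subset\operatorname{Loc}(\mathcal E_m)$ and $\mathcal V_{m+1}=\overline{\mathcal Mx+\mathcal M\xi_{\le m+1}}$.

Split any $M\in\mathcal M$ as $M^{\rm s}+Y$. Then $M^{\rm s}\xi_{\le m+1}\in\mathcal K_{m+1}$, and $Y\xi_{\le m+1}\in\mathcal E_{m+1}$ by Lemma 4(2). The decomposition follows. ∎

Strong alignment also needs control of the coefficients.

**Lemma 6 (Bounded coefficients).** *Let $u=\sum_{k=0}^mM_kh^B_k$ with $\|M_k\|\le1$. Then $\Pi_{\mathcal P}u$ is a limit of vectors $T\xi_{\le m}$ with $T$ sparse and $\|T\|\le C$.*

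*Proof.* Put $g_m=\Pi_{\mathcal G}z^B_m$ and $g_{\le m}=g_1+\dots+g_m$. We prove two statements by induction on $m$. Both are trivial for $m=0$.

- (a) Each $h^B_k$ with $k\le m$ is a limit of vectors $Mx+M'\xi_{\le m}$ with $\|M\|,\|M'\|\le C$.
- (b) $\xi_{\le m}$ is a limit of vectors $\Psi(g_{\le m})$ with $\Psi$ sparse and $C$-Lipschitz.

Splitting $M'$ by Lemma 1 shows that (a) implies the lemma for $m$. It also shows that $\Pi_{\mathcal G}u$ is a limit of the kind in (a). In particular, $g_{\le m+1}$ is such a limit.

By the lemma for $m$ and by (b), $z^B_{m+1}$ is a limit of vectors $g_{m+1}+T\Psi(g_{\le m})$. Hence $h^B_{m+1}$ is a limit of vectors $\Psi'(g_{\le m+1})$ with $\Psi'$ sparse and $C$-Lipschitz. By Lemma 4(3), $h^B_{m+1}-\xi_{m+1}$ is a limit of vectors $Sg_{\le m+1}$ with $S$ sparse and $\|S\|\le C$. This gives (a) and (b) for $m+1$. There are at most $K$ steps, so the final constant depends only on $K$. ∎

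### A.4 The structure of a hard network

Until §A.7, $z,\eta,X$ and $L$ refer to $A$. Let $I_A$ be the coordinate projection on its used units. A used unit has $c\le\operatorname{Var}\eta_i\le\operatorname{Var}z_i\le C$. Put $\hat\eta_i=\eta_i/\sqrt{\operatorname{Var}\eta_i}$ for used units and $\hat\eta_i=0$ otherwise. The vector $\hat\eta$ is $C$-Lipschitz. The $o(n)$ unused units contribute nothing to norms in $\mathcal H$.

**Lemma 7 (Signatures are pure).** *Let $\ell\le L$. If $X_1,\dots,X_\ell$ are diffuse, then $z_\ell\in\mathcal G$ and $\eta_\ell\in\mathcal P$. For hard $A$, moreover,*

$$\langle S\hat\eta,S'\hat\eta\rangle=\langle SI_A,S'I_A\rangle\qquad(S,S'\in\mathcal S).\tag{9}$$

*Proof.* Use induction on $\ell$. By (1) and Lemma 4(2), $z_\ell\in\mathcal G$. The vector $\eta_\ell$ is a coordinatewise $2$-Lipschitz function of $z_\ell$. By Lemma 4(3), it lies in $\mathcal G\oplus\mathcal P$, and its $\mathcal G$-component is a limit of vectors $Dz_\ell$ with $D$ diagonal. A regression residual is orthogonal to all such vectors, so that component is zero.

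For (9), fix a permutation $\pi$, and apply Lemma 3 to $z$ and its permuted copy. With (G3), this gives

$$\sum_{i\ne\pi(i)}|\operatorname{Cov}(\hat\eta_i,\hat\eta_{\pi(i)})|\le C\sum_{i\ne\pi(i)}|\operatorname{Cov}(z_i,z_{\pi(i)})|+o(n).$$

The right side is $o(n)$ by Hölder's inequality and incoherence. Since $S^\top S'$ is supported on finitely many permutations, (9) follows. ∎

Let $\Pi_A$ be the projection on $\overline{\mathcal S\hat\eta}\subset\mathcal P$. Let $N_{\le m}$ be the number of hidden units in layers at most $m$ of $B$.

**Lemma 8 (Counting).** *For every set $J$ of used units of $A$,*

$$\operatorname{dist}^2(1_J\hat\eta,\mathcal K_m)\ge\lim\,(|J|-N_{\le m})/n.$$

*Proof.* For sparse $T$ we have $\|1_J\hat\eta-T\xi_{\le m}\|\ge\|1_J\hat\eta-T\Pi_A\xi_{\le m}\|$. The vector $\Pi_A\xi_{\le m}$ is a limit of vectors $S\hat\eta$, where $S=SI_A$ is sparse with at most $N_{\le m}$ nonzero rows. By (9), $\|1_J\hat\eta-TS\hat\eta\|^2=|1_J-TS|_2^2$. A matrix of rank at most $N_{\le m}$ has squared Frobenius distance at least $|J|-N_{\le m}$ from $1_J$. ∎

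### A.5 Weak zippering

Let $D_\ell=\operatorname{diag}(|X_\ell e_i|)_i$.

**Lemma 9 (One backward step).** *For $1\le\ell\le L$ and $m\le L_B$,*

$$\operatorname{dist}^2(z_{\ell+1},\mathcal V_m)\ \ge\ \operatorname{dist}^2(D_{\ell+1}\eta,\mathcal K_m)\ \ge\ \kappa_\ell\operatorname{dist}^2(z_\ell,\mathcal V_{m-1}).$$

*Proof.* *First inequality.* The case $m<0$ follows from $m=0$, so let $m\ge0$. Put $r=\eta-\Pi_{\mathcal K_m}\eta\in\mathcal P$. By Lemma 5, $r\perp\mathcal V_m$. Since $\mathcal V_m$ is $\mathcal M$-invariant, (1) shows that the component of $z_{\ell+1}$ orthogonal to $\mathcal V_m$ is $X_{\ell+1}r$.

Write $X_{\ell+1}^\top X_{\ell+1}=D_{\ell+1}^2+Y$. By incoherence $Y$ is diffuse, so $\langle r,Yr\rangle=0$ by Lemma 4. Hence

$$\|X_{\ell+1}r\|=\|D_{\ell+1}r\|=\operatorname{dist}(D_{\ell+1}\eta,\mathcal K_m).$$

*Second inequality.* By Lemma 5, it suffices to bound $\|D_{\ell+1}\eta-u\|$ from below when $u_i=f_i(g_i)$, with $g^1,\dots,g^p\in\mathcal E_{m-1}$ and the $f_i$ uniformly Lipschitz.

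Write $\eta_i=q_i(z_i)$. Use Lemma 3 to replace $(z_i,g_i)$ by a Gaussian vector $(Z_i,G_i)$. Then replace $G_i$ by $G_i+t\zeta$, with $\zeta$ an independent standard Gaussian vector. This changes the norm by $O(t)$.

Let $\varrho_i$ be the multiple correlation of $Z_i$ with $G_i+t\zeta$, and let $c_i$ be the vector of regression coefficients. Then

$$(1-\varrho_i^2)\operatorname{Var}z_i=\mathbb E(z_i-c_i\cdot g_i)^2+t^2|c_i|^2,$$

so $|c_i|\le C/t$. By (G3),

$$\mathbb E\big(|X_{\ell+1}e_i|\,q_i(Z_i)-f_i(G_i+t\zeta)\big)^2\ge(1-\varrho_i^2)\,|X_{\ell+1}e_i|^2\operatorname{Var}q_i(Z_i).$$

Sum over the used units of layer $\ell$. Replacing $\operatorname{Var}q_i(Z_i)$ by $\operatorname{Var}\eta_i$ costs $o(n)$. By usedness, the sum is at least

$$\kappa_\ell\sum_i\mathbb E(z_i-c_i\cdot g_i)^2-o(n).$$

Set $c_i=0$ at all other coordinates. The $c_i$ are bounded, so $(c_i\cdot g_i)_i\in\mathcal E_{m-1}\subset\mathcal V_{m-1}$. Now let $t\to0$. ∎

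*Proof of Theorem 2.* Put $\varepsilon=\|z_{L+1}-z^B_{L_B+1}\|^2\le\lim\mathcal L(A,B)/n$. The output of $B$ lies in $\mathcal V_{L_B}$. Iterating Lemma 9 gives

$$\operatorname{dist}^2(z_\ell,\mathcal V_{\ell+\Delta-1})\le\varepsilon/(\kappa_\ell\cdots\kappa_L).$$

Unrestricted regression does at least as well as bounded readouts, so (2) follows.

The projection $\Pi_{\mathcal K_m}$ commutes with diagonal matrices. The first inequality of Lemma 9 and usedness therefore give

$$\operatorname{dist}^2(\hat\eta_\ell,\mathcal K_{\ell+\Delta})\le C\varepsilon,\qquad\operatorname{dist}^2(\hat\eta,\mathcal K_{L_B})\le K\varepsilon.\tag{10}$$

The first bound, with $h^A_\ell=\Lambda_\ell z_\ell+\eta_\ell$, gives (3). The second bound and Lemma 8 give (4). ∎

### A.6 Strong alignment

We need two finite-dimensional lemmas.

**Lemma 10 (Nearly square inverses).** *Let $T$ be $N\times N'$ and $S$ be $N'\times N$, both of norm at most $R$, where $R\ge1$. Then*

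$$\|I-ST\|_F^2\le C_R\big(\|I-TS\|_F^2+(N'-N)_+\big).$$

*Proof.* Put $\omega=\|I-TS\|_F^2$. A unit vector $y$ with $|T^\top y|<1/(2R)$ has $|y^\top(I-TS)|>1/2$. So $T$ has at least $N-4\omega$ singular values of size at least $1/(2R)$. Let $Q$ project on the orthogonal complement of the corresponding right singular vectors. Then $\operatorname{rank}Q\le N'-N+4\omega$, and

$$|y|^2\le|Qy|^2+4R^2|Ty|^2\qquad(y\in\mathbb R^{N'}).$$

Apply this to the columns of $I-ST$, using $T(I-ST)=(I-TS)T$. ∎

**Lemma 11 (An additive unit has a single input).** *Let $\gamma\in\mathbb R^r$ and $\zeta$ be independent standard Gaussian vectors. Let $U=U(\zeta)$ be $R$-Lipschitz, let $\tau$ be $1$-Lipschitz, and put $Z=a\cdot\gamma+U$. Suppose that*

$$\mathbb E\Big(\tau(Z)-\sum_iF_i(\gamma_i)-U'(\zeta)\Big)^2\le\omega$$

*for some square-integrable $F_i,U'$. Suppose also that the part of $\sum_iF_i(\gamma_i)$ of Hermite degree at least two has norm $\beta>2\sqrt\omega$. Then $|a|\ge\beta/2$, and an index $i$ maximizing $|a_i|$ satisfies*

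$$\operatorname{Var}(Z-a_i\gamma_i)\le4(|a|^2+2R^2)\,\omega/\beta^2.$$

*Proof.* If $a=0$, then $\beta\le\sqrt\omega$, which is excluded. Put $\alpha=|a|$ and $\hat a=a/\alpha$. Expand in orthonormal Hermite polynomials:

$$\tau(\alpha y+u)=\sum_{k\ge0}c_k(u)H_k(y),\qquad\bar c_k=\mathbb Ec_k(U).$$

The projection of $\tau(Z)$ on functions of the form $\sum_lF_l(\gamma_l)+U'(\zeta)$ is $c_0(U)+\sum_l\sum_{k\ge1}\bar c_k\hat a_l^kH_k(\gamma_l)$. The squared distance to it is $\omega_1+\omega_2\le\omega$, where

$$\omega_1=\sum_{k\ge1}\operatorname{Var}c_k(U),\qquad\omega_2=\sum_{k\ge2}\bar c_k^2\Big(1-\sum_l\hat a_l^{2k}\Big).$$

Comparing additive parts of degree at least two gives

$$\nu:=\sum_{k\ge2}\bar c_k^2\ge(\beta-\sqrt\omega)^2\ge\beta^2/4.$$

By (G1), $\nu\le\alpha^2$, which proves the first claim. For $k\ge2$ we have $\sum_l\hat a_l^{2k}\le\hat a_i^2$. Hence $\sum_{l\ne i}a_l^2\le\alpha^2\omega_2/\nu$.

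Gaussian integration by parts gives $c_k'=\sqrt{k+1}\,c_{k+1}/\alpha$. Put $b_k=\mathbb Ec_k'(U)$. By (G1), $\operatorname{Var}(c_k(U)-b_kU)\le R^2\operatorname{Var}c_k'(U)$. Therefore

$$b_k^2\operatorname{Var}U\le2\operatorname{Var}c_k(U)+2R^2\operatorname{Var}c'_k(U).$$

For $k\ge1$ this implies

$$\bar c_{k+1}^2\operatorname{Var}U\le\alpha^2\operatorname{Var}c_k(U)+2R^2\operatorname{Var}c_{k+1}(U).$$

Summing over $k\ge1$ gives $\operatorname{Var}U\le(\alpha^2+2R^2)\omega_1/\nu$. Add the two estimates. ∎

*Proof of Theorem 3.* Keep $\varepsilon$ from §A.5, and fix any

$$\theta>\varepsilon+\lim\,(N_B-N_A)_+/n.$$

It suffices to construct a matching of misalignment at most $C\theta n$. Let $I_B$ be the coordinate projection on the hidden units of $B$. The number of entries per row and column of the sparse matrices below may depend on $\theta$, but the constants $C,c$ will not.

**Step 1: the nonlinear components of $B$ are sparse combinations of the signatures of $A$.** By (1), incoherence and Lemma 4,

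$$\Pi_{\mathcal P}(X_{L+1}^\top z_{L+1})=D_{L+1}^2\eta.$$

By usedness, $\hat\eta=\Pi_{\mathcal P}(Mz_{L+1})$ for some $M$ with $\|M\|\le C$. Apply Lemma 6 to $Mz^B_{L_B+1}$. This gives a sparse $T=I_ATI_B$ with

$$\|T\|\le C,\qquad\|\hat\eta-T\xi\|^2\le C\theta.\tag{11}$$

The matrix $M'=\mathbb E[h^B\hat\eta^\top]$ has norm at most $C$. Put $S_*=I_B(M')^{\rm s}I_A$. For sparse $S'$, (9) gives

$$\langle h^B,S'\hat\eta\rangle=\langle S_*,S'\rangle=\langle S_*\hat\eta,S'\hat\eta\rangle.$$

So $\Pi_A\xi=\Pi_Ah^B=S_*\hat\eta$. Applying $\Pi_A$ to (11) yields $|I_A-TS_*|_2^2\le C\theta$.

Choose a sparse $S=I_BSI_A$ with $\|S\|\le C$ and $|S-S_*|_2^2\le\theta$. Then $|I_A-TS|_2^2\le C\theta$, and Lemma 10 gives

$$|I_B-ST|_2^2\le C\theta.\tag{12}$$

This is where the bound on surplus units enters.

Put $\xi'=\xi-S\hat\eta=\Pi_{\mathcal P}(h^B-S\hat\eta)$. By (11) and the bound on $I_A-TS$, we have $\|T\xi'\|^2\le C\theta$. Since $\Pi_{\mathcal P}$ commutes with $\mathcal S$, (6) and (12) give $\|(I_B-ST)\xi'\|^2\le C\theta$. Hence

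$$\|\xi-S\hat\eta\|^2\le C\theta.\tag{13}$$

Now apply Lemma 6 to each $z^B_m$. This gives a sparse $P$ with $\|P\|\le C$ and $\|\Pi_{\mathcal P}z^B-P\xi\|^2\le\theta$, where $P_{jk}\ne0$ only if unit $k$ is in an earlier layer than unit $j$. With $g=\Pi_{\mathcal G}z^B$ and $g'=\Pi_{\mathcal G}h^B$, we obtain

$$\|z^B-g-PS\hat\eta\|^2+\|h^B-g'-S\hat\eta\|^2\le C\theta.\tag{14}$$

**Step 2: a Gaussian model for each unit of $B$.** For a used unit $i$, let $\hat z_i$ be $z_i$ scaled to variance one. Then $\hat\eta_i$ is a $C$-Lipschitz function of $\hat z_i$. Under $N(0,1)$, the mean, linear Hermite coefficient and norm of this function differ from $0,0,1$ by at most $C\,W_2(\hat z_i,N(0,1))$.

Subtract its affine part and normalize. This gives a $C$-Lipschitz function $q_i$ for which these three numbers are exactly $0,0,1$. If the $W_2$ distance exceeds a small constant, take any fixed function with those properties instead. By Lemma 3, the squared $L^2$ changes sum to $o(n)$.

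For a unit $j$ of $B$, let $\mathcal N(j)$ be the union of the supports of row $j$ of $S$ and of $PS$. These sets have bounded size, and each $i$ lies in a bounded number of them. Apply Lemma 3 to $g$, $g'$ and finitely many permuted copies of $z$. This couples $(g_j,g'_j,(\hat z_i)_{i\in\mathcal N(j)})$ with a Gaussian vector.

Let $\Sigma_j$ be the covariance of the last block. Incoherence gives $\sum_j\|\Sigma_j-I\|_F^2=o(n)$. Write the Gaussian version of that block as $\Sigma_j^{1/2}\gamma$, and use $\|\Sigma_j^{1/2}-I\|_F\le\|\Sigma_j-I\|_F$. We obtain jointly Gaussian variables $(G_j,G'_j,(\gamma_i)_{i\in\mathcal N(j)})$, with the $\gamma_i$ independent and standard, at total squared coupling error $o(n)$. Each $j$ has its own coupling with $x$.

Put

$$\tilde z_j=G_j+\sum_i(PS)_{ji}\,q_i(\gamma_i),\qquad\tilde h_j=G'_j+\sum_iS_{ji}\,q_i(\gamma_i).$$

Let $\tau_j$ be the activation of unit $j$, and define

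$$\omega_j=\mathbb E(z^B_j-\tilde z_j)^2+\mathbb E(\tau_j(\tilde z_j)-\tilde h_j)^2+\sum_{i\in\mathcal N(j)}\mathbb E(\hat z_i-\gamma_i)^2+|e_j^\top(I_B-ST)|^2.$$

By (12) and (14), $\sum_j\omega_j\le C\theta n$ for a set of indices in the ultrafilter. Step 3 takes place at any such index.

**Step 3: matching the units of $B$, layer by layer.** We assign a used unit $i(j)$ of $A$ to all but $C\theta n$ units $j$ of $B$. We also produce numbers $\bar\omega_j\le1/16$, with sum at most $C\theta n$, such that for $i=i(j)$

$$1-\operatorname{corr}(z^B_j,z_i)^2\le\bar\omega_j,\qquad\sum_{k\ne i}S_{jk}^2\le\bar\omega_j,\qquad|e_j^\top-S_{ji}\,e_i^\top T|^2\le\bar\omega_j.\tag{15}$$

The last inequality forces $|S_{ji}|\ge c$. It also shows that the largest entry of row $i$ of $T$, in absolute value, lies in column $j$. So the assignment is automatically injective.

Suppose the layers below $m$ have been treated, and let $J$ be the set of units of $A$ assigned so far. Use the triangular form of $P$, the second inequality in (15), and the bound $C$ on the norms of the unassigned rows of $S$. They give

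$$\sum_{j\in\text{layer }m}\ \sum_{i\notin J}(PS)_{ji}^2\le C\theta n.$$

The third inequality in (15) gives

$$\sum_{j\in\text{layer }m}\ \sum_{i\in J}T_{ij}^2\le C\theta n.$$

For $j$ in layer $m$, let $\omega'_j$ be $\omega_j$ plus the two inner sums above. Discard the units with $\omega'_j>c_m$, where $c_m>0$ is a small constant depending only on $K$. At most $C\theta n$ units are discarded.

Fix a remaining unit $j$, and put $\beta^2=\sum_{i\notin J}S_{ji}^2$. Then

$$1-\sqrt{\omega'_j}\le\sum_iS_{ji}T_{ij}\le C\beta+C\sqrt{\omega'_j},$$

so $\beta\ge c$.

Remove from $\tilde z_j$ the terms $(PS)_{ji}q_i(\gamma_i)$ with $i\notin J$, at a squared cost of at most $\omega'_j$. What remains has the form

$$Z=\sum_{i\in\mathcal N(j)\setminus J}a_i\gamma_i+U(\zeta).$$

Here $U$ is centered. The vector $\zeta$ consists of the $\gamma_i$ with $i\in J$, and of at most two further independent standard Gaussians needed to express $G_j$ and $G'_j$.

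The variable $G_j$ is orthogonal to every $q_i(\gamma_i)$, so $\mathbb EG_j^2\le\mathbb E\tilde z_j^2\le C$. Row $j$ of $PS$ has norm at most $C$. Hence $|a|\le C$, and $U$ is $C$-Lipschitz.

The variable $\tilde h_j$ has the additive form required in Lemma 11, with the above value of $\beta$. Also $\mathbb E(\tau_j(Z)-\tilde h_j)^2\le4\omega'_j$. For small $c_m$, the lemma gives an index $i=i(j)$ with $|a_i|\ge c$ and

$$\mathbb E(z^B_j-a_i\hat z_i)^2+\mathbb E\big(\tilde h_j-\tau_j(a_i\gamma_i)\big)^2\le C\omega'_j.$$

Take $\bar\omega_j=C\omega'_j$. The first term gives the first inequality in (15).

For $k\ne i$, the inner product of $\tilde h_j-\tau_j(a_i\gamma_i)$ with $q_k(\gamma_k)$ is $S_{jk}$. Bessel's inequality gives the second inequality in (15). The third follows from the second and from $|e_j^\top(I_B-ST)|^2\le\omega'_j$.

Decreasing $c_m$ ensures $\bar\omega_j\le1/16$. This completes the induction, which has at most $K$ steps.

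**Step 4: almost every unit of $A$ is matched, in the right layers.** Let $J_m$ be the set of units of $A$ assigned to layers at most $m$ of $B$. Then $|J_m|\ge N_{\le m}-C\theta n$.

Let $E$ be the sparse matrix with entry $1/S_{j,i(j)}$ at position $(i(j),j)$, for the assigned units $j$ of those layers. We have $\|E\|\le C$ and $E\xi\in\mathcal K_m$. By (15), $|ES-1_{J_m}|_2^2\le C\theta$. With (13), this gives

$$\operatorname{dist}^2(1_{J_m}\hat\eta,\mathcal K_m)\le C\theta.$$

Take $m=\ell+\Delta$, and let $J'$ be the set of used units in layer $\ell$ of $A$. By (10), the same bound holds for $J_m\cup J'$. Lemma 8 then gives $|J'\setminus J_m|\le C\theta n$.

For each $\ell$, keep the pairs whose unit of $A$ lies in $J'\cap J_m$. By (15), the resulting matching has misalignment at most $C\theta n$. This proves (5).

Finally, suppose $\Delta=0$, and put $k=\sum_\ell(d^B_\ell-d^A_\ell)_+$. The units in layers at most $\ell$ of $A$ occupy all but $k+C\theta n$ places in layers at most $\ell$ of $B$. So at most $L(k+C\theta n)$ pairs join different layers. Discard them. ∎

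*Proof of Corollary 1.* Compose the two matchings through $A$. The quantity $1-\operatorname{corr}^2$ is the squared sine of the angle between two lines, so it satisfies the triangle inequality up to a factor of $2$. The number of units of $B$ left unmatched is at most $sN_A$ plus the two misalignments. ∎

### A.7 Random tasks and sharpness

*Proof of Theorem 1.* We may take $n=\lceil LRw\rceil$. Write $W_\ell=W_{\ell,\ell-1}$, and let $\nu_\ell$ be the variance of its entries.

We use Gaussian norm and tail bounds, the Hanson–Wright inequality and the Borel–Cantelli lemma. Almost surely, the norms $\|W_\ell\|$ are eventually bounded by a fixed constant, and

$$(W_\ell a)_i=o(1),\qquad W_\ell a\cdot W_\ell b=\nu_\ell d_\ell\,a\cdot b+o(1),\qquad(W_\ell\Sigma W_\ell^\top)_{ij}=\delta_{ij}\nu_\ell\operatorname{tr}\Sigma+o(1).\tag{16}$$

These estimates are uniform in $i,j$ and over any prescribed polynomial number of bounded vectors $a,b$ and bounded matrices $\Sigma$ determined by the earlier layers.

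Take $a=\operatorname{Cov}(h_{\ell-1},z_{k,j})$ for $k<\ell$, and $\Sigma=\operatorname{Cov}h_{\ell-1}$. Then all off-diagonal entries of $\operatorname{Cov}z$ are $o(1)$.

Put $\bar X_{\ell k}=\lambda^{\ell-k-1}W_\ell\cdots W_{k+1}$ for $1\le k<\ell$, and assemble $\bar X_\ell$ as in (1). Repeated use of (16) shows that all entries of $\bar X_\ell$ and of $\operatorname{off}\bar X_\ell^\top\bar X_\ell$ are $o(1)$. It also shows that, for $i$ in layer $k$,

$$|\bar X_\ell e_i|^2=\lambda^{2(\ell-k-1)}v^{-(\ell-k)}\,d_\ell/d_k+o(1).\tag{17}$$

We claim that, on average over the units of each hidden layer,

$$\lambda_i\to\lambda,\qquad\operatorname{Var}h_i\to v,\qquad\operatorname{Var}\eta_i\to v-\lambda^2,$$

in the sense that the mean absolute differences tend to zero.

Assume this below layer $\ell$. Then (16) gives $\operatorname{Var}z_{\ell,i}=1+o(1)$. Also $\|X_p-\bar X_p\|_F^2=o(n)$ for $p\le\ell$, so these $X_p$ are diffuse. If $\ell\le L$, the first assertion of Lemma 7 and Lemma 3 show that $z_{\ell,i}\to N(0,1)$ in $W_2$, on average over $i$. This holds along every free ultrafilter, hence as an ordinary limit. The claim for layer $\ell$ follows.

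Incoherence now follows from the entrywise estimates and from $\|X_\ell-\bar X_\ell\|_F^2=o(n)$. Usedness follows from (17), since $\lambda\ne0$ and $(v-\lambda^2)/v=\kappa_\varphi>\kappa$. ∎

*Proof of Proposition 1.* (1) Delete $k$ units of the last hidden layer, and absorb their means into the output bias. The loss is $O(k)$, and every matching omits at least $k$ units of $A$.

(2) Let $\rho$ be the ReLU. Checking the two signs of $p$ shows that

$$\rho(y)=\rho\big(y+\rho(-p)\big)+\rho\big(y-\rho(p)\big)-\rho(y-p).$$

Choose $k$ units in layers $2,\dots,L$, and a large constant $M$. Replace each chosen unit $(\ell,i)$ by the three units on the right, with $y=z_{\ell,i}$ and $p=Mx_i$. Add the units $\rho(\pm Mx_i)$ to the first layer. The function is unchanged, the size bounds hold, and all weight matrices have norm $O(M)$.

The new preactivations are $\pm Mx_i$ and $z_{\ell,i}+M\psi(x_i)$, where $\psi(u)$ is $\rho(-u)$, $-\rho(u)$ or $-u$. Apply (16) with $a=\operatorname{Cov}(h_{\ell-1},\psi(x_j))$. Every covariance between a unit of $A$ and a variable $\psi(x_j)$ is then $o(1)$.

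So a chosen unit has correlation $o(1)$ with every preactivation of the new network except its own three replacements. With those, its correlation is at most $(1+M^2v)^{-1/2}+o(1)$. This is less than $t$ for large $M$. ∎
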